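# A Sharp Client-Size Threshold for Federated Tail Index Regression with Personalized Intercepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Federated tail index regression lets data sources share covariate effects while keeping their own tail heaviness. We ask how much data each source must hold for this freedom to cost nothing. There are $K$ clients with $N$ independent observations each. A fixed number of bounded, nondegenerate covariates have common slopes, while the intercepts, covariate distributions and slowly varying functions are client-specific. Tail indices lie in $[\underline\alpha,\bar\alpha]$, and the Pareto approximation has relative error $O(u^{-\beta})$ at level $u$, with known constants. We prove that the minimax risk for the slopes has the pooled order $(KN)^{-\beta/(2\beta+\bar\alpha)}$ if and only if $(\log K)^{1+\bar\alpha/\beta}=O(N)$. The pooled exponent survives when $\log K=o(N)$ and is lost when $N\le c\log K$ for a small constant $c$. The lower bounds hold even if all raw data are centralized. The upper bound comes from a federated algorithm that removes each intercept by dividing two tail generating functions. When $K\gg N^{2\beta/\bar\alpha}$, we also show that the exceedances of the usual pooled threshold are insufficient to attain the pooled rate.

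**Keywords**: Incidental parameters; heavy tails; minimax rate; deconvolution; U-statistics.

## 1 Introduction

Losses in insurance and finance often have Pareto-type tails. Tail index regression (Wang and Tsai, 2009) describes their heaviness by a log-linear function of covariates. It is fitted to the few observations above a high threshold, so there is a strong incentive to combine data sources.

Geng, Peng, Zou and Cui (2026) proposed a personalized federated framework in which each coefficient is shared within its own groups of clients. Their theory requires every group to hold a fixed fraction of all exceedances. Their aggregated inference further requires bounded group sizes and a diverging number of exceedances per client. This leaves out the simplest form of personalization in a large federation, where the slopes are common and every client has its own intercept.

That case has a difficulty specific to extremes. Adding clients reduces the variance but not the error of the Pareto approximation, so the threshold must rise with $K$. Eventually most clients have no exceedance, and almost all the others have one. A single exceedance appears to be used up by its client's unknown intercept. *How small can the clients be before personalization prevents the pooled rate?*

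In this paper, we answer the question for a fixed number of bounded covariates, equal client sizes $N$, and a uniform Hall class with known constants. The contributions are as follows.

First, we show that the pooled rate is attainable exactly when $(\log K)^{1+\bar\alpha/\beta}=O(N)$. Equivalently, each client needs at least of order $\log K$ exceedances of the low threshold at which the Pareto error is $1/\log K$. A second transition, in the exponent of the rate, occurs when $N$ is of order $\log K$.

Second, we construct an estimator that reaches this threshold without estimating any intercept. An intercept determines a common pole of two generating functions, and the pole cancels in their ratio. A coefficient of the ratio has an exactly unbiased estimator whose variance is no larger in order than that of an exceedance frequency.

Third, we show that observations below the usual threshold are essential. When $K\gg N^{2\beta/\bar\alpha}$, no estimator attains the pooled rate from the exceedances of a threshold whose Pareto error is of that order.

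### 1.1 Related works

Hall and Welsh (1984) established the optimal rate for one tail index. Chen, Li and Zhou (2022) and Daouia, Padoan and Stupfler (2021) studied distributed estimation of a common index, allowing a bounded number of top order statistics per machine. Sasaki, Tao and Wang (2024) and Geng et al. (2026) treat high-dimensional regression, and the latter also recover unknown groups. We consider neither feature. The closest model is that of Momoki and Yoshida (2023), who use Gaussian random effects independent of the covariates and let the number of exceedances in every area diverge. Yang (2025) showed that the covariates of exceedances can degenerate. Our estimator avoids this by rescaling the responses.

Our question is an incidental parameter problem (Neyman and Scott, 1948). In specified likelihood models, Bonhomme, Jochmans and Weidner (2024) handle $K=o(N^q)$ by orthogonalization to order $q$. Here the likelihood is only approximate, and it is accurate enough only at levels that most clients never observe. To our knowledge, minimax bounds for this regime have not been published.

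Several of our tools have earlier sources. Bias removal by higher-order U-statistics is due to Robins et al. (2008), and correlated random perturbations of two nuisance functions appear in Robins et al. (2009). Moment matching goes back at least to Lepski, Nemirovski and Spokoiny (1999). The rescaling is that of accelerated failure time models (Tsiatis, 1990), and the initial estimator uses the paired comparisons of Holt and Prentice (1974).

Section 2 introduces the model and the local statistic. Section 3 gives the minimax bounds and the algorithm. Section 4 treats estimators based on high exceedances alone, and Section 5 concludes. All proofs are in the supplementary material below.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $(n)_d=n(n-1)\cdots(n-d+1)$, and $[\omega^L]F$ for the coefficient of $\omega^L$ in $F$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the constants in Assumption 2.1. All results concern sufficiently large $KN$.

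## 2 Model and personalized federated estimation

Client $k$ holds $N$ independent copies of $(x,y)\in[-1,1]^p\times[1,\infty)$ with law $P_k$. Clients are independent. Fix $p\ge1$, $0<\underline\alpha<\bar\alpha$, $\beta>0$ and $A>1$.

**Assumption 2.1.** There is a common $\theta^*\in\mathbb R^p$ such that, for every $k$:

(i) for some intercept $a_k$, the index $\alpha_k(x)=\exp(a_k+x^\top\theta^*)$ lies in $[\underline\alpha,\bar\alpha]$ on $[-1,1]^p$;

(ii) for some function $c_k(x)\in[A^{-1},A]$,
$$\big|u^{\alpha_k(x)}P_k(y>u\mid x)-c_k(x)\big|\le Au^{-\beta},\qquad u\ge1;$$

(iii) $\operatorname{Cov}_k(x)\succeq A^{-1}I$.

Condition (ii) is the uniform Hall class of Hall and Welsh (1984). No smoothness of $c_k$ is required. Condition (i) places $\theta^*$ in $\Theta=\{\theta:\|\theta\|_1\le\frac12\log(\bar\alpha/\underline\alpha)\}$.

Let $\mathcal P(\theta^*)$ be the set of client laws satisfying (i)–(iii), and define
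$$\mathcal R(K,N)=\inf_{\hat\theta}\ \sup_{\theta^*\in\Theta}\ \sup_{P_1,\dots,P_K\in\mathcal P(\theta^*)}\mathbb E\|\hat\theta-\theta^*\|.$$
The infimum is over all estimators based on the full data. Throughout, we write
$$\kappa=\bar\alpha/\beta,\qquad t=\log(KN),\qquad r=(KN)^{-1/(2+\kappa)},\qquad \Gamma=t^{1+\kappa}/N .$$

To construct the local statistic, fix a client, a trial slope $\vartheta$ and a level $s_0>0$. Put
$$T=\log y,\qquad T_\vartheta=T\exp(x^\top\vartheta-\|\vartheta\|_1).$$
For an exceedance $T_\vartheta>s_0$, let $\xi=\lceil T_\vartheta-s_0\rceil-1$. Conditionally on exceedance, define
$$f_\ell=\mathbb P(\xi\ge\ell),\quad g_\ell=\mathbb E[x\,1\{\xi\ge\ell\}],\quad F(\omega)=\sum_{\ell\ge0}f_\ell\omega^\ell,\quad G(\omega)=\sum_{\ell\ge0}g_\ell\omega^\ell .$$

At $\vartheta=\theta^*$, the tail of $T_\vartheta$ has the same exponential rate for all $x$. The unknown intercept therefore produces a common pole of $F$ and $G$. This suggests the estimating function
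$$\psi_L=[\omega^L]\,G(\omega)/F(\omega).$$
Since $f_0=1$, we have $\psi_L=[\omega^L]\sum_{d=0}^L(-1)^dG(F-1)^d$.

Given $n\ge L+1$ exceedances $(x_i,\xi_i)$, put $F_i=1+\omega+\dots+\omega^{\xi_i}$. Unbiased estimators of $\psi_L$ and $f_L$ are
$$\hat\psi_L=[\omega^L]\sum_{d=0}^L\frac{(-1)^d}{(n)_{d+1}}\sum_{i_0,\dots,i_d\ \mathrm{distinct}}x_{i_0}F_{i_0}\prod_{j=1}^d(F_{i_j}-1),\qquad \hat f_L=\frac1n\sum_{i=1}^n1\{\xi_i\ge L\}. \tag{1}$$
The inner sum is $d!$ times the coefficient of $v^d$ in $\sum_ix_iF_i\prod_{j\ne i}\{1+v(F_j-1)\}$. Hence (1) requires polynomially many arithmetic operations in $n$ and $L$.

## 3 Theoretical properties and federated algorithm

### 3.1 Theoretical properties

**Theorem 3.1 (Upper bound).** Under Assumption 2.1,
$$\mathcal R(K,N)\le Cr\exp(C\Gamma^{1/\kappa}).$$
If $N\ge C_0t$ for a sufficiently large constant $C_0$, Algorithm 1 achieves this bound.

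**Theorem 3.2 (Lower bound).** Under Assumption 2.1,
$$\mathcal R(K,N)\ge cr\max\{1,\Gamma^{1/(2+\kappa)}\}.$$

Applied to one client with $KN$ observations, the theorems give $\mathcal R(1,KN)\asymp r$. We therefore call $r$ the pooled rate.

The loss in Theorem 3.2 has the following source. Suppose a client's tail slope changes slightly above one level, and its covariate mix changes slightly above another. If the two changes are correlated across clients, they imitate a covariate effect. The Hall class permits this at order $t$ pairs of levels simultaneously, and the apparent effects add up.

For smaller clients, the loss becomes a power of the total sample size.

**Theorem 3.3 (Loss of the pooled exponent).** Under Assumption 2.1, there are constants $c,\zeta_0>0$ such that $N\le c\log K$ implies
$$\mathcal R(K,N)\ge c(KN)^{-\beta/(2\beta+\bar\alpha+\zeta_0)}.$$

Since $(\log N)^{1+\kappa}=O(N)$ and $\Gamma^{1/\kappa}=t(t/N)^{1/\kappa}$, the three theorems yield the following corollary.

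**Corollary 3.1 (Two thresholds).** Suppose that Assumption 2.1 holds and $KN\to\infty$.

(1) $\mathcal R(K,N)=O(r)$ if and only if $(\log K)^{1+\bar\alpha/\beta}=O(N)$.

(2) $\mathcal R(K,N)=r^{1+o(1)}$ if $\log K=o(N)$. This fails if $N\le c\log K$ for a sufficiently small $c$.

For example, when $\bar\alpha=\beta$, clients of size at least of order $(\log K)^2$ are necessary and sufficient for the rate $(KN)^{-1/3}$.

**Remark 3.1.** The lower bounds remain valid if further coefficients are personalized or the groups are unknown, since the model only grows. The upper bound also allows client-specific effects of a categorical covariate. It suffices that (i) and (ii) hold in a reference category whose probability given $x$ is bounded below. Setting $y=1$ outside that category restores Assumption 2.1 with a larger $A$.

### 3.2 Federated estimation algorithm

The algorithm rests on the following property of (1).

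**Proposition 3.1 (Bias and variance).** Fix a law in $\mathcal P(\theta^*)$ and an integer $L\ge1$. Put
$$\alpha_*=\max_{x\in[-1,1]^p}\alpha(x),\quad h=\vartheta-\theta^*,\quad \varepsilon=e^{-\beta s_0},\quad \Delta=\varepsilon+(s_0+L)\|h\|.$$
If $\Delta\le c$ and $n\ge CL$, there is a symmetric matrix $cI\preceq\Sigma\preceq p\bar\alpha I$ such that
$$e^{\alpha_*L}\psi_L=\Sigma h+O\big(\Delta\|h\|+\varepsilon e^{-(\beta-C\varepsilon)L}\big),\qquad e^{\alpha_*L}f_L=1+O(\Delta), \tag{2}$$
$$\mathbb E\|\hat\psi_L-\psi_L\|^2+\mathbb E(\hat f_L-f_L)^2\le Ce^{-\alpha_*L}/n. \tag{3}$$

Thus, if $\varepsilon L=O(1)$ and $n\ge CL$, the statistic has the bias and variance associated with the high level $s_0+L$. No observation of the client needs to reach that level.

For constants $C_1,C_2,C_3$ fixed in Section S.2, set
$$m=\min\{N,\lceil t^{1+\kappa}\rceil\},\qquad \varepsilon=(C_1t/m)^{1/\kappa},\qquad s_0=\beta^{-1}\log(1/\varepsilon),$$
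$$n=\lceil C_2t\rceil,\qquad L_*=\lceil t/(2\beta+\bar\alpha)-s_0\rceil,\qquad R=\lceil C_3t\rceil .$$

**Algorithm 1 (Federated tail deconvolution).**

1. *Blocks.* Each client forms $\lfloor N/m\rfloor$ disjoint blocks of size $m$, giving $K'$ blocks in all. For $j=1,\dots,R$, assign $\lfloor K'/\{4(R+1-j)^2\}\rfloor$ unused blocks to round $j$. At least $K'/2$ blocks remain for initialization.

2. *Initialization.* Partition $[-2,2]^p$ into $O(\varepsilon^{-p})$ cubes of side at most $\varepsilon$. Each remaining block takes its first two observations $(x,T)$ and $(x',T')$. If $T,T'>s_0$, it reports $1\{T<T'\}$ and the cube containing $x-x'$. Call a cube *full* if it receives at least $t^4$ reports. With $\bar I_D$ the mean report in cube $D$ and $x_D$ its center, the server takes
$$\vartheta_0\in\arg\min_{\vartheta\in\Theta}\max_{D\ \mathrm{full}}\big|\bar I_D-(1+e^{-x_D^\top\vartheta})^{-1}\big|.$$
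If no cube is full, it takes $\vartheta_0=0$.

3. *Round $j$.* Let $L_j=\min(j,L_*)$. Each assigned block uploads (1), computed at $\vartheta_{j-1}$ from its first $n$ exceedances. Summing over these blocks, the server sets
$$\vartheta_j=\vartheta_{j-1}-\frac1{p\bar\alpha}\,\frac{\sum\hat\psi_{L_j}}{\sum\hat f_{L_j}}.$$
It skips the update if a block has fewer than $n$ exceedances or the denominator vanishes.

4. *Output.* Return the Euclidean projection of $\vartheta_R$ onto $\Theta$.

The algorithm uses $O(\log KN)$ rounds, and each block sends at most $p+1$ numbers once.

## 4 Estimation from high exceedances

The threshold whose Pareto error equals the pooled rate is $w_*=r^{-1/\beta}$. A client with index $\bar\alpha$ expects of order $(N^2/K^\kappa)^{1/(2+\kappa)}$ exceedances of $w_*$. This number vanishes when $K\gg N^{2/\kappa}$.

**Theorem 4.1 (Insufficiency of high exceedances).** Suppose that $K\ge N^{2/\kappa}$, and let $w_0=(KN^2)^{1/(2\beta+2\bar\alpha)}$. Consider any estimator that uses only the client labels, all covariates, and the censored responses $\max(y,w_0)$. Its maximal risk under Assumption 2.1 is at least
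$$cw_0^{-\beta}=cr\,(K^\kappa/N^2)^{1/\{(2+\kappa)(2+2\kappa)\}}.$$
This holds even if the conditional tails are exactly Pareto.

For any threshold $w$, therefore, either the Pareto error $w^{-\beta}$ or the minimax risk based on its exceedances is at least of order $w_0^{-\beta}$. Methods that discard lower observations and keep the Pareto error within the target accuracy can attain $r$ only for $K=O(N^{2\beta/\bar\alpha})$. Algorithm 1 attains it whenever $\log K=O(N^{\beta/(\beta+\bar\alpha)})$.

## 5 Conclusion and discussion

Under Assumption 2.1, personalized intercepts cost only a constant factor precisely when each client holds at least of order $(\log K)^{1+\bar\alpha/\beta}$ observations. In large federations, reaching this rate requires data from below the usual threshold.

Several questions remain open. Our bounds locate the threshold but do not determine the size of the loss as $\Gamma\to\infty$. The upper bound does not cover personalized slopes of continuous covariates, growing dimension, unknown groups or unknown $\beta$. The algorithm's constants are not optimized, and we have not evaluated it numerically.

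## Supplementary material

### S.1 Proof of Proposition 3.1

*Mean.* Since $x^\top\vartheta\le\|\vartheta\|_1$, Assumption 2.1 gives
$$\mathbb P(T_\vartheta>s\mid x)=e^{-\{\alpha_*+u(x)\}s}\{c(x)+O(e^{-\beta s})\}, \tag{4}$$
where $u(x)=\alpha_*\{\exp(\|\vartheta\|_1-\|\theta^*\|_1-x^\top h)-1\}$. Here $u=O(\|h\|)$, and $u(x)+\alpha_*x^\top h$ is constant in $x$ up to $O(\|h\|^2)$.

Let $\pi$ have density proportional to $c(x)e^{-s_0u(x)}$ relative to the covariate law. This density is bounded above and below, so $\Sigma=\alpha_*\operatorname{Cov}_\pi(x)$ has the stated eigenvalue bounds. Let $\bar x$ be the mean of $\pi$. For $0\le\ell\le L$,
$$e^{\alpha_*\ell}f_\ell=Z\Big\{\int e^{-\ell u}d\pi+O(\varepsilon e^{-\beta\ell})\Big\},$$
$$e^{\alpha_*\ell}(g_\ell-\bar xf_\ell)=Z\Big\{\int(x-\bar x)e^{-\ell u}d\pi+O(\varepsilon e^{-\beta\ell})\Big\}, \tag{5}$$
with $Z=1+O(\varepsilon)$ independent of $\ell$. This proves the second part of (2).

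Replacing $G$ by $G-\bar xF$ leaves $\psi_L$ unchanged. Substitute $e^{\alpha_*}\omega$ for $\omega$, multiply both series by $(1-\omega)/Z$, and truncate at degree $L$. By (5),
$$e^{\alpha_*L}\psi_L=[\omega^L]\frac{V+E'}{1+U+E}.$$
Here $U_0=0$ and $V_0=0$. For $1\le\ell\le L$, we have $U_\ell=O(\|h\|)$ and $V_\ell=\Sigma h+O(L\|h\|^2)$. For $0\le\ell\le L$, we have $E_\ell,E'_\ell=O(\varepsilon e^{-\beta\ell})$. Now write
$$\frac{V+E'}{1+U+E}=\frac{E'}{1+E}+\frac{V-UE'/(1+E)}{1+U+E}.$$
The first term is dominated coefficientwise by $C\varepsilon/(1-C\varepsilon-e^{-\beta}\omega)$. Its $L$th coefficient is therefore $O(\varepsilon e^{-(\beta-C\varepsilon)L})$.

For the second term, the coefficients of $U$ and $V$ are $O(\|h\|)$, and those of $U,E,E'$ have $\ell_1$ norm $O(\Delta)$. Expanding the denominators as geometric series shows that its $L$th coefficient is $V_L+O(\Delta\|h\|)$. This proves (2).

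*Variance.* The bound for $\hat f_L$ follows from (2). For $\hat\psi_L$, replace $\xi$ by $\min(\xi,L)$, which changes neither the statistic nor its mean. It is a U-statistic of order $L+1$, so the decomposition of Hoeffding (1948) gives
$$\mathbb E\|\hat\psi_L-\psi_L\|^2=\sum_{d=1}^{L+1}\frac{\mathbb E\|D_d^\circ\|^2}{d!\,(n)_d}. \tag{6}$$
Here $D_d^\circ$ is the $d$th derivative of $Q\mapsto[\omega^L]G_Q/F_Q$ at the exceedance law $Q$, in the directions $\delta_{(x_i,\xi_i)}-Q$ for $i\le d$.

Centering is an orthogonal projection. We may thus bound $D_d^\circ$ in $L_2$ by the derivative in the directions $\delta_{(x_i,\xi_i)}$, which is
$$D_d=(-1)^{d-1}(d-1)!\,[\omega^L]\Big\{\sum_{i=1}^d\Big(x_i-\frac GF\Big)\prod_{j=1}^d\frac{F_j}F\Big\}.$$

On $|\omega|\le e^{3\alpha_*/4}$, (5) shows that $F$ is within $O(\Delta)$ of $\sum_{\ell=0}^L(e^{-\alpha_*}\omega)^\ell$. The latter has modulus at least $(1-e^{-\underline\alpha/4})/2$. Hence $1/F$ and $G/F$ are analytic and bounded on this disc. Also, $|F_j|\le C|\omega|^{\xi_j}$ when $|\omega|\ge e^{\alpha_*/4}$.

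Put $S=\xi_1+\dots+\xi_d$. Cauchy's estimate on the circles of radii $e^{\alpha_*/4}$ and $e^{3\alpha_*/4}$ gives
$$\|D_d\|\le C^dd!\exp\{\alpha_*(S-L)/2-\alpha_*|S-L|/4\}.$$
Moreover, $\mathbb P(S=j)\le C^de^{-\alpha_*j}\binom{j+d-1}{d-1}$. Since $d-1\le L$,
$$\binom{j+d-1}{d-1}\le\frac{(2L+|j-L|)^{d-1}}{(d-1)!}\le\frac{(CL)^{d-1}}{(d-1)!}e^{\underline\alpha|j-L|/4}.$$
Summing over $j$ bounds the $d$th term of (6) by $C^dL^{d-1}e^{-\alpha_*L}/(n)_d$. For $n\ge CL$, these bounds sum to (3). ∎

### S.2 Proof of Theorem 3.1

Choose $C_2$ so that $n\ge CL_*$, as Proposition 3.1 requires. Then choose $C_1\ge2$ large, and then $C_0$ large. If $N<C_0t$, then $\Gamma^{1/\kappa}\ge ct$, and the bound follows from boundedness of $\Theta$. Otherwise
$$t^{-1}\le\varepsilon\le(C_1/C_0)^{1/\kappa},\qquad K'm\ge KN/2,$$
so $\varepsilon$ is as small as needed. The definitions also give
$$\varepsilon e^{-\beta L_*}\le r,\qquad K'ne^{-\bar\alpha L_*}\ge cr^{-2},\qquad \varepsilon L_*\le C(1+\Gamma^{1/\kappa}). \tag{7}$$

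*Initialization.* Given $x$ and $T>s_0$, the distribution function of $T-s_0$ is uniformly within $C\varepsilon$ of the exponential one with rate $\alpha(x)$. A report therefore has conditional mean
$$\frac{\alpha(x)}{\alpha(x)+\alpha(x')}+O(\varepsilon)=\{1+e^{-(x-x')^\top\theta^*}\}^{-1}+O(\varepsilon).$$
By Hoeffding's inequality, the criterion at $\theta^*$ is $O(\varepsilon)$, except with probability $Ct^pe^{-2t^2}$. In that case $|v^\top(\vartheta_0-\theta^*)|\le C\varepsilon$ for all $v$ in full cubes.

The law of $x-x'$, averaged over the initialization blocks, has second moment matrix at least $2I/A$. Cubes of mass below $c\varepsilon^p$ contribute at most $I/A$ to it. Given its covariates, a block reports with probability at least $c\varepsilon^{2\kappa}$. Each other cube thus expects at least $cK'\varepsilon^{p+2\kappa}\ge e^{t/2}$ reports. By Chernoff's bound, all such cubes are full except with probability $e^{-t}$. Hence $\|\vartheta_0-\theta^*\|\le C\varepsilon$ with probability $1-O(e^{-t})$.

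*Iteration.* Put $h_j=\vartheta_j-\theta^*$. Call round $j$ *regular* if $\varepsilon+(s_0+L_j)\|h_{j-1}\|\le c_0$, for a small constant $c_0$.

Extend every block to an infinite independent sample, so that its first $n$ exceedances exist and are independent. In a regular round, (4) shows that a block expects at least $cC_1t$ exceedances among its first $m$ observations. For large $C_1$, it has fewer than $n$ with probability at most $e^{-2t}$. The extension is therefore needed in some regular round with probability at most $e^{-t}$.

Divide both sums in round $j$ by $W_j=\sum e^{-\alpha_*L_j}$, where the sum is over its blocks. If the round is regular, let $e_j$ be the total deviation, in norm, of the two normalized sums from their conditional means. Otherwise put $e_j=0$. The blocks are independent of earlier rounds, so (3) and (7) give
$$\mathbb Ee_j^2\le C/(nW_j)\le Cr^2(R+1-j)^2. \tag{8}$$
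Thus $\max_je_j\le r^{1/4}$, except with probability $CR^3r^{3/2}=O(r)$.

Work outside these exceptional events. In a regular round, (2) shows that the ratio in the update equals
$$\bar\Sigma_jh_{j-1}+O(c_0\|h_{j-1}\|+b_j+e_j),\qquad b_j=\varepsilon e^{-(\beta-C\varepsilon)L_j},$$
where $cI\preceq\bar\Sigma_j\preceq p\bar\alpha I$. For small $c_0$, there is a constant $\gamma\in[e^{-\beta/2},1)$ such that
$$\|h_j\|\le\gamma\|h_{j-1}\|+C(b_j+e_j).$$

Let $b_*=b_{L_*}$. For small $\varepsilon$, we have $b_j\le\varepsilon\gamma^j+b_*$ and $b_*\le\min\{r^{1/2},re^{C\varepsilon L_*}\}$. If the first $j$ rounds are regular, then
$$\|h_j\|\le C\varepsilon(1+j)\gamma^j+Cb_*+C\sum_{i\le j}\gamma^{j-i}e_i. \tag{9}$$
Since $L_{j+1}\le j+1$ and both $\varepsilon\log(1/\varepsilon)$ and $tr^{1/4}$ are small, (9) makes round $j+1$ regular. By induction, all rounds are regular.

Choose $C_3$ so that $(1+R)\gamma^R\le r$, and take expectations in (9) using (8). The exceptional events contribute $O(r)$ because the output lies in $\Theta$. The risk is at most $Cre^{C\varepsilon L_*}$, and (7) completes the proof. ∎

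### S.3 Preliminaries for the lower bounds

Write $H^2(M,M')=\int(\sqrt{dM}-\sqrt{dM'})^2$. Suppose that $M_i$ is a mixture of laws $Q^N$ with $Q\in\mathcal P(\theta_i)$, for $i=0,1$. Draw the clients' laws independently from the corresponding mixing distribution. Le Cam's two-point inequality gives
$$KH^2(M_0,M_1)\le1/4\quad\Longrightarrow\quad\mathcal R(K,N)\ge\|\theta_0-\theta_1\|/4. \tag{10}$$

Let $c_*=A^{-1/2}$. Under the reference law $P_\alpha$, let $x$ be uniform on $\{-1,1\}^p$ and let $P_\alpha(T>s\mid x)=c_*e^{-\alpha s}$. The remaining mass is at $T=0$. Write $z$ for the first coordinate of $x$, and $\mathbf e$ for the first basis vector.

We use the following membership check. Suppose that $Q$ has density $\Lambda(z,T)$ relative to $P_\alpha$, with
$$\big|\log\Lambda(z,s)-\mu(z)-\{\alpha-\alpha(z)\}s\big|\le c_2e^{-\beta s},\qquad s>0. \tag{11}$$
Suppose also that $|\mu(z)|$, $|\alpha-\alpha(z)|$ and $|Q(z=1)-1/2|$ are at most $c_2$. Integration gives $Q(T>s\mid x)=c(z)e^{-\alpha(z)s}\{1+O(c_2e^{-\beta s})\}$ with $c(z)=c_*+O(c_2)$. Conditions (ii) and (iii) then hold if $c_2$ is small.

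For functions with a limit as $s\to\infty$, define
$$\|f\|_\beta=\sup_z|f(z,\infty)|+\sup_{z,\,s\ge0}e^{\beta s}|f(z,s)-f(z,\infty)|.$$
For a small constant $c_1$ and $0\le v\le c_1$, let $\mathcal Q_v$ consist of the laws proportional to $ge^{vT}P_{\bar\alpha}$ with $\|g-1\|_\beta\le c_1$.

**Lemma S.1.** Let $\tau>0$, $\delta=c_1e^{-\beta\tau}$ and $Q\in\mathcal Q_v$. Obtain $Q'$ by replacing the conditional law of $T-\tau$, given $x$ and $T>\tau$, by the exponential law with rate $(\bar\alpha-v)e^{-\delta(1+z)}$. Then
$$Q\in\mathcal P(0),\qquad Q'\in\mathcal P(-\delta\mathbf e),\qquad H^2(Q,Q')\le C\delta^2e^{-(\bar\alpha-v)\tau}.$$

*Proof.* The law $Q$ satisfies (11). For $s>\tau$, the log densities of $Q$ and $Q'$ differ by $O\{\delta(1+s-\tau)\}$, which gives the Hellinger bound. The log density of $Q'$ is affine above $\tau$. Below $\tau$, it differs from that affine function by $O\{c_1e^{-\beta s}+\delta(1+\tau-s)\}=O(c_1e^{-\beta s})$. Hence $Q'$ also satisfies (11). Condition (i) holds for small $c_1$. ∎

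### S.4 Proof of Theorem 3.2

Apply Lemma S.1 to $Q=P_{\bar\alpha}$ with $e^{(2\beta+\bar\alpha)\tau}=CKN$. Then (10) gives the classical bound $\mathcal R\ge cr$. It remains to treat $\Gamma\ge1$, in which case $N\le t^{1+\kappa}$.

*Construction.* Let $\alpha=\bar\alpha-1/t$, and define $\tau\asymp t$ by $e^{(2\beta+\bar\alpha)\tau}=C_4KN^2t$, with $C_4$ large. Put $\gamma=\beta/(12\beta+6\bar\alpha)$ and $J=\lfloor\gamma\tau\rfloor$. For $1\le i\le J$, set
$$s_i=\tau/2+i,\quad s_i'=\tau/2-i,\quad a_i=c_1e^{-\beta s_i},\quad b_i=c_1e^{-\beta s_i'}.$$
Let $\delta=\sum_ia_ib_i=Jc_1^2e^{-\beta\tau}$. For independent uniform signs $\eta_i$, put $\bar v=\sum_i\eta_ia_i$ and
$$X(s)=\sum_i\eta_ia_i(s-s_i)_+,\qquad Y(s)=\sum_i\eta_ib_i1\{s>s_i'\},$$
$$B(s)=\sum_ib_i\tanh\{a_i(s-s_i)_+\}.$$
With $\tau_+=5\tau/4$, define densities relative to $P_\alpha$, for $s>0$, by
$$\Lambda_\pm(z,s)=e^{X(s)}\{1\pm zY(s)\}w_\pm(z,s),\qquad w_\pm=\frac{\exp\{\mp z\delta(1-\bar v/\alpha)(s-\tau_+)_+\}}{1\pm zB(s\wedge\tau_+)}.$$
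Choose $\Lambda_\pm(z,0)$ to make the conditional mass given $z$ equal to one. This value is $1+o(1)$.

*Membership.* The function $X$ differs from its affine asymptote by $O(c_1e^{-\beta s})$, and $Y$ differs from its limit by the same order. The function $\log w_\pm$ is affine above $\tau_+$. Its deviation from that affine function is $O(\delta t)$ on $[0,3\tau/4]$. On $[3\tau/4,\tau_+]$, we have $B'=\delta\{1+O(t^2e^{-\beta\tau})\}$, $B=O(\delta t)$ and $\bar v=O(e^{-\beta\tau/2})$, so the deviation is $O(\delta te^{-\beta\tau/2})$. Both deviations are $o(e^{-\beta s})$.

Thus (11) holds with $\mu=o(1)$ and
$$\alpha(z)=(\alpha-\bar v)(1\pm z\delta/\alpha)\in[\underline\alpha,\bar\alpha].$$
For every choice of signs, the slope is $\pm\operatorname{artanh}(\delta/\alpha)\mathbf e$.

*Distance.* Let $M_\pm$ be the mixtures of the $N$-fold products, and put $\ell_\pm=\Lambda_\pm-1$. Where all responses satisfy $T\le t^2$, both mixtures have density at least $1/2$ relative to $P_\alpha^N$. The complement has probability $O(Ne^{-\underline\alpha t^2})$ under both. Orthogonality in $L_2(P_\alpha^N)$ gives
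$$H^2(M_+,M_-)\le\sum_{d=1}^N\binom Nd\big\|\mathbb E_\eta\ell_+^{\otimes d}-\mathbb E_\eta\ell_-^{\otimes d}\big\|_{L_2}^2+O(Ne^{-\underline\alpha t^2}). \tag{12}$$
The values of $\ell_\pm$ at $s=0$ are bounded linear functionals of their restrictions to $s>0$. At the cost of a factor $C^d$, we may compute the norms on $s>0$. Write $\sigma=e^{-(2\beta+\alpha)\tau/4}$.

For $d=1$, note that $\mathbb E_\eta[e^X(1\pm zY)]=(1\pm zB)\mathbb E_\eta e^X$. The two means therefore agree on $(0,\tau_+]$. Above $\tau_+$, they differ by at most $C\delta se^{s/t}$. This term is at most $CN\delta^2t^2e^{-\alpha\tau_+}=o(\sigma^4)$.

For $d\ge2$, we use the bounds
$$|X|\le Ce^{-\beta\tau/2}(s-\tau/2)_+,\qquad |Y|\le Ce^{-\beta\tau/4},\qquad |w_\pm-1|\le C\delta se^{2\delta s}1\{s>\tau/2\}.$$
Also, $\|Y\|_{L_2}\le\sum_ib_ie^{-\alpha s_i'/2}\le C\sigma^{1-2\gamma}$. Consequently,
$$\|\ell_\pm\|_{L_2}\le C\sigma^{1-2\gamma},\qquad\|\ell_\pm-(X\pm zY)\|_{L_2}\le C\sigma e^{-\beta\tau/4}.$$
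Since $\gamma\le1/12$, the terms with $d\ge3$ total $O(N^3\sigma^5)=o(\sigma^4)$.

Since $\sigma^{-2\gamma}\le e^{\beta\tau/4}$, the norm for $d=2$ is at most $4\|\mathbb E_\eta X\otimes zY\|_{L_2}+C\sigma^2$. Here
$$\mathbb E_\eta X\otimes zY=c_1^2e^{-\beta\tau}\sum_{i=1}^J(T_1-s_i)_+\,z_21\{T_2>s_i'\}.$$
The $i$th and $j$th summands have inner product at most $C(1+|i-j|)e^{-\alpha\tau-\alpha|i-j|}$. The squared norm is thus at most $CJ\sigma^4$.

Now (12) gives $KH^2(M_+,M_-)\le CKN^2t\sigma^4\le C/C_4$. By (10),
$$\mathcal R\ge c\delta\asymp t(KN^2t)^{-1/(2+\kappa)}=r\Gamma^{1/(2+\kappa)}.\qquad∎$$

### S.5 Proof of Theorem 3.3

Write $\alpha=\bar\alpha$, $P=P_\alpha$, $S=\sum_{i=1}^NT_i$ and $k_i=\lfloor T_i\rfloor$. Let $\tau$ be large. For a function $\phi$ of $N$ observations, define the seminorm
$$\mathcal N(\phi)=\inf\Big\{\sum_j|\lambda_j|e^{-(\beta-v_j)\tau}+e^{\alpha\tau/2}\|\varphi\|_{L_2(P^N)}\Big\}.$$
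The infimum is over finite decompositions $\operatorname{Sym}(\phi)P^N=\sum_j\lambda_jQ_j^N+\varphi P^N$ with $Q_j\in\mathcal Q_{v_j}$. Here $\operatorname{Sym}$ averages over permutations of the observations. We show that the score for the slope has small seminorm.

*Step 1: two bounds.* For $0\le v\le c_1$,
$$\mathcal N\Big(e^{vS}\prod_if_i(z_i,T_i)\Big)\le C^Ne^{-(\beta-v)\tau}\prod_i\|f_i\|_\beta. \tag{13}$$
To see this, rescale so that $\|f_i\|_\beta=c_1/N$. For independent uniform signs, polarization gives
$$N!\operatorname{Sym}(f_1\otimes\dots\otimes f_N)=\mathbb E_\eta\Big[\prod_i\eta_i\Big(1+\sum_i\eta_if_i\Big)^{\otimes N}\Big].$$
Each measure $(1+\sum_i\eta_if_i)e^{vT}P$ has mass at most 2 and normalizes to a member of $\mathcal Q_v$. The bound $N^N/N!\le e^N$ now gives (13).

Next fix a small $\gamma>0$. If $|f_i(z,s)|\le e^{\gamma s}$ and $|\chi|\le1$, then
$$\mathcal N\Big(\chi(k_1,\dots,k_N)\prod_if_i(z_i,T_i)\Big)\le C_\gamma^Ne^{2\gamma\tau}. \tag{14}$$
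Indeed, apply (13) with $v=0$ to each cell with $\sum_ik_i\le\tau$, and use
$$\sum_{\sum k_i\le\tau}e^{(\beta+\gamma)\sum k_i}\le C_\gamma^Ne^{(\beta+2\gamma)\tau}.$$
Put the remaining cells in $\varphi$. Since $\mathbb Ee^{(\alpha-\gamma)S}\le C_\gamma^N$, their squared norm is at most $C_\gamma^Ne^{-(\alpha-3\gamma)\tau}$.

*Step 2: an approximate step function.* Fix $\epsilon>0$ small relative to $\alpha$, $\beta$ and $c_1$, and let $q=\lceil\epsilon\tau\rceil$. For $s\le2\tau$, put
$$b(s)=\mathbb P\{\operatorname{Bin}(q,e^{s/\tau-2})\ge qe^{-5/4}\}=\sum_{j=0}^qb_je^{js/\tau},$$
and extend $b$ to all $s\ge0$ by the last expression. The binomial expansion gives $\sum_j|b_j|\le3^q$ and $|b(s)|\le e^{2\epsilon s}$. By Hoeffding's inequality, there is a constant $\zeta\in(0,\epsilon]$ such that
$$0\le b\le e^{-4\zeta\tau}\ \text{ on }[0,2\tau/3],\qquad 0\le1-b\le e^{-4\zeta\tau}\ \text{ on }[5\tau/6,2\tau].$$
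Take $\gamma=\zeta/4$. We claim that
$$\mathcal N\{(1+z_1)e^{uT_1}\}\le C^Ne^{-2\zeta\tau},\qquad0\le u\le\gamma. \tag{15}$$

Let $\chi=1\{\sum_{i\ge2}k_i\le\tau/2\}$ and $b=b(T_1)$. Split the function in (15) according to $1=b\chi+b(1-\chi)+(1-b)$, and treat the pieces as follows.

- *The piece $b\chi$.* For $v=u+j/\tau\le3\epsilon$, write $e^{vT_1}=e^{vS}\prod_{i\ge2}e^{-vT_i}$. Apply (13) to each cell of $(k_2,\dots,k_N)$. The sum of $e^{\beta\sum k_i}$ over these cells is at most $C^Ne^{2\beta\tau/3}$. The total is at most $C^N3^qe^{-(\beta/3-3\epsilon)\tau}\le C^Ne^{-\beta\tau/4}$.

- *The piece $1-b$ on $T_1\le5\tau/6$.* Here (13) with $v=0$ gives $C^Ne^{-\beta\tau/8}$.

- *The pieces $b(1-\chi)$ on $T_1\le2\tau/3$, and $1-b$ on $5\tau/6<T_1\le2\tau$.* Here (14) gives $C^Ne^{(2\gamma-4\zeta)\tau}$.

- *The remaining pieces.* They are supported on $S>7\tau/6$ and bounded by $Ce^{3\epsilon S}$. Their squared $L_2$ norm is at most $C^Ne^{-7(\alpha-7\epsilon)\tau/6}$, so they contribute at most $C^Ne^{-\alpha\tau/20}$.

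This proves (15).

*Step 3: the likelihood ratio.* Take $u=e^{-\zeta\tau}$. Since $|s-(e^{us}-1)/u|\le Cue^{\gamma s}$, (14) and (15) give
$$\mathcal N\{(1+z_1)T_1\}\le C^Ne^{-\zeta\tau/2}.$$
Let $\delta=c_1e^{-\beta\tau}$. Let $\tilde P\in\mathcal P(-\delta\mathbf e)$ have the covariate law of $P$ and conditional tail $c_*\exp\{-\alpha e^{-\delta(1+z)}s\}$. Then
$$d\tilde P/dP=1+\delta(1+z)(\alpha T-1\{T>0\})+O(\delta^2e^{\gamma T}).$$
Expand the $N$-fold product. The terms $(1+z_i)T_i$ have just been bounded, the terms $(1+z_i)1\{T_i>0\}$ are covered by (13), and all higher-order terms are covered by (14). For $N\le c\tau$, we obtain
$$\mathcal N(d\tilde P^N/dP^N-1)\le C^N\delta e^{-\zeta\tau/2}<\delta e^{-\zeta\tau/3}.$$
Hence $\tilde P^N=P^N+\sum_j\lambda_jQ_j^N+\varphi P^N$, where
$$\sum_j|\lambda_j|e^{v_j\tau}\le e^{-\zeta\tau/3},\qquad\|\varphi\|_{L_2}^2\le\delta^2e^{-(\alpha+2\zeta/3)\tau}.$$

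*Step 4: the mixtures.* Write $\lambda_j^\pm$ for the positive and negative parts of $\lambda_j$. With $Q_j'$ from Lemma S.1, put
$$M_0=P^N+\sum_j\lambda_j^+Q_j^N,\quad M=\tilde P^N+\sum_j\lambda_j^-Q_j^N,\quad M_1=\tilde P^N+\sum_j\lambda_j^-(Q_j')^N.$$
Since $M-M_0=\varphi P^N$ and $M_0\ge P^N$, we have $H^2(M_0,M)\le\|\varphi\|_{L_2}^2$. Subadditivity and Lemma S.1 give $H^2(M,M_1)\le CN\delta^2e^{-(\alpha+\zeta/3)\tau}$.

Both $M_0$ and $M_1$ have mass at least one. Normalizing them projects their root densities onto the unit ball of $L_2$, so it does not increase their distance. The normalized measures are mixtures with slopes $0$ and $-\delta\mathbf e$. Taking $\tau=t/(2\beta+\alpha+\zeta/4)$ makes $KH^2\to0$, and (10) proves the theorem with $\zeta_0=\zeta/4$. ∎

### S.6 Proof of Theorem 4.1

Put $\tau=\log w_0$, $\delta=c_1e^{-\beta\tau}$, $\mu=Ne^{-\bar\alpha\tau}\le1$ and $q=\lceil\kappa\rceil$. Then $\delta^q\le\mu$.

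Let $U,U'$ be independent and uniform on $\{1,\dots,q+1\}$. By invertibility of the Vandermonde matrix, there are weights $g(u,z)$ such that
$$\mathbb E[g(U,z)U^j]=\mathbb E(U'+\rho z)^j,\qquad0\le j\le q,\quad z=\pm1. \tag{16}$$
They tend to one as $\rho\to0$. Fix a small $\rho\in(0,1)$.

Each client draws $(U,U')$, takes $x$ uniform on $\{-1,1\}^p$, and has
$$\mathbb P(T>s\mid x)=c_*g(U,z)\exp\{-\bar\alpha\tau-\alpha(x)(s-\tau)\},\qquad s\ge0.$$
Under the first hypothesis, $\alpha(x)=\bar\alpha e^{-\delta U}$. Under the second, $\alpha(x)=\bar\alpha e^{-\delta(U'+\rho z)}$. Since $\delta\tau\to0$, these are exact Pareto tails with $c(x)\in[A^{-1},1]$. They satisfy Assumption 2.1 with slopes $0$ and $-\rho\delta\mathbf e$.

The covariates and the exceedance set $I=\{i:T_i>\tau\}$ have the same joint law under both hypotheses. Condition on them and compare the laws of the overshoots $T_i-\tau$, $i\in I$. There is nothing to compare if $I$ is empty.

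If $|I|\ge2$, all exponential rates are $\bar\alpha+O(\delta)$, so the conditional squared Hellinger distance is at most $C|I|\delta^2$. Since $\mathbb E[|I|1\{|I|\ge2\}]\le\mathbb E[|I|(|I|-1)]\le C\mu^2$, this case contributes at most $C\mu^2\delta^2$.

If $I=\{i\}$, the conditional probabilities of $U$ are $g(u,z_i)/(q+1)+O(\mu)$. Expand the density $\bar\alpha e^{-v}\exp(-\bar\alpha e^{-v}s)$ in $v$ to order $q$. The constant terms agree, and (16) shows that the two overshoot densities differ by at most
$$C(\mu\delta+\delta^{q+1})(1+s)^{q+1}e^{-3\bar\alpha s/4}.$$
Both densities are at least $ce^{-\bar\alpha s}$. This case therefore also contributes at most $C\mu^2\delta^2$.

The censored client samples satisfy $KH^2\le CK\mu^2\delta^2=Cc_1^2$. For small $c_1$, the argument of (10) applied to the censored data completes the proof. ∎
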